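\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\SWCP}{\texttt{SWCP}}

\title{Solving Random Parity Games: a Proof by Two Union Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Combes and Touati that the \SWCP{} (Self-Winning Cycles Propagation) algorithm solves sparse random parity games with high probability, over their whole range of degrees. The proof consists of two union bounds, and uses no branching process, exploration process or tree approximation. It also gives a stronger conclusion: with high probability only $O(\ln n)$ of the $n$ nodes are left undecided, so that exhaustive search finishes the entire game in polynomial time.
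\end{abstract}

\section{Introduction and Contribution}

\subsection{Parity Games}

A parity game opposes player $+1$ (``odd'') and player $-1$ (``even'') on a finite directed graph $\calG=(\calV,\calE)$ in which every node has a successor. A node $v$ carries an owner $a(v)\in\{-1,+1\}$ and a priority $p(v)\in\mathbf{N}$. A token travels forever along the edges, each move being chosen by the owner of the node it occupies. Let $\mathbf{par}(p)$ be $+1$ for odd $p$ and $-1$ for even $p$. The play $v_0,v_1,\dots$ is won by player $\mathbf{par}(\limsup_t p(v_t))$.

These games are memoryless determined \cite{Zielonka}: from each node $v$, exactly one player has a winning strategy, and she has one whose moves depend only on the current node. We denote this player by $b(v)$ and call $b$ the value of the game.

\subsection{Average Complexity of Parity Games}

Combes and Touati \cite{CT} asked how hard it is to compute $b$ when owners and priorities are random and each node has $d$ random successors. Their \SWCP{} algorithm locates the cycles on which a player wins without her opponent ever moving, and then applies backwards induction. Their main theorem says that, under an explicit condition on $d$, this finds the winner from a given node with high probability.

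\subsection{Our Contribution}

(i) We reprove this theorem from scratch. The output of \SWCP{}, with $0$ standing for ``undecided'', is an exact solution of the dynamic programming equation. Instead of following the algorithm, we count such solutions. One union bound shows that each player is awarded at least $16\%$ of the nodes. A second one shows that no solution with this property has more than $O(\ln|\calV|)$ zeros.

(ii) We deduce that the winners of all nodes can be found simultaneously in polynomial time, with high probability. The analysis in \cite{CT} concerns one starting node.

(iii) As a side result, we show that \SWCP{} alone leaves some node undecided with probability bounded away from $0$.

\section{Related Work}

\subsection{Algorithms for Solving Parity Games}

Polynomial worst case bounds for parity games were announced in 2026. For instance Comin \cite{Comin}, building on work of OpenAI and of Hajiaghayi and Mittal, gives a bound of $O(|\calE|+|\calV|^{41})$ operations. Such a bound implies the part of the theorem of \cite{CT} which asserts that some polynomial algorithm exists. It says nothing about \SWCP{}, and we do not use it. Other polynomial partial solvers have been found experimentally to settle most random games \cite{HKP,Vester}.

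\subsection{Average Case Complexity}

The only earlier analysis of \SWCP{} that we know is that of \cite{CT}. It approximates the neighbourhood of a node by a tree and sums over the paths in this tree. It then explores the graph from each path, compares the exploration with a branching process, and shows that a surviving exploration closes a cycle. Besides the model, the algorithm and its implementation, we keep one idea from \cite{CT}: to look for cycles among the nodes whose owner and priority favour the same player. For games on random trees, Holroyd and Martin \cite{HM} study wins, losses and draws through one-step recursions similar to \eqref{eq:q0} below.

\subsection{Random Graphs and Random Boolean Networks}

Both of our union bounds adapt known techniques. Obtaining long paths and cycles from the presence of an edge between any two large sets is standard; see Ben-Eliezer, Krivelevich and Sudakov \cite{BKS}. Writing an expected number of fixed points or periodic orbits as a sum of multinomial probabilities is a method from random Boolean networks; see Samuelsson and Troein \cite{ST}. The closest use of it is by Marcus, Turner, Bunin and Derrida \cite{MTBD}, who find in this way that the fixed points of a ``frozen'' network differ at only a few sites. What we add is the observation that this count, applied to three-valued labellings, controls \SWCP{}.

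\section{Main Result}

\subsection{Assumptions and Notation}

We write $n=|\calV|$. The degree $d$ is fixed, and an event holds with high probability (w.h.p.) if its probability tends to $1$ as $n\to\infty$. The two assumptions below are those of \cite{CT}.

\begin{assumption}\label{ass:model}
The graph is uniform among the directed graphs on $\calV$ with all out-degrees equal to $d$. The owners are fair signs, and the priorities have a common law giving mass $1/2$ to the odd integers. The graph, the $n$ owners and the $n$ priorities are mutually independent.
\end{assumption}

Loops may be allowed or forbidden; our proofs cover both conventions.

\begin{assumption}\label{ass:degree}
The smallest solution $\eta\in[0,1]$ of $(\frac34+\frac{\eta}{4})^{d-1}=\eta$ satisfies $d\eta<1$.
\end{assumption}

We only use that Assumption~\ref{ass:degree} forces $d\ge 11$. Indeed, $d=1$ gives $\eta=1$. For $d\ge2$, the convex function $(\frac34+\frac s4)^{d-1}-s$ vanishes at $\eta<1/d$ and at $1$, so $d(\frac34+\frac1{4d})^{d-1}\le1$. This fails for $d=2,\dots,10$, where the left side is at least $1.75$, $2.08$, $2.14$, $2.04$, $1.86$, $1.64$, $1.42$, $1.20$ and $1.008$ respectively.

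\subsection{Main Theorem}

The \SWCP{} algorithm, recalled below, outputs a map $e:\calV\to\{-1,0,+1\}$. We call $v$ undecided if $e(v)=0$.

\begin{theorem}\label{th:main}
Suppose that Assumption~\ref{ass:model} holds and that $d\ge11$, as is the case under Assumption~\ref{ass:degree}.
\begin{enumerate}
\item[(a)] \SWCP{} has an implementation running in time $O(|\calV|^2+|\calV||\calE|)$, and $e(v)\in\{0,b(v)\}$ for all $v$.
\item[(b)] W.h.p.\ at most $C\ln n$ nodes are undecided, where $C$ is an absolute constant. For any given node $v$, w.h.p.\ $e(v)=b(v)$.
\item[(c)] There is a polynomial time algorithm which w.h.p.\ outputs $b(v)$ for all nodes $v$ simultaneously.
\end{enumerate}
\end{theorem}

This contains Theorem~1 of \cite{CT}. Parts (a) and (b) give its claims about \SWCP{}, and part (c) gives its threshold, with $d_P=10$. Part (a) is deterministic and is proved in this section. The rest is proved in Section~\ref{sec:analysis}.

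\subsection{Self-Winning Cycles and Dynamic Programming}

By a cycle we mean a closed walk of positive length. It is \emph{self-winning} if one player $i$ owns all its nodes and its largest priority $p$ has $\mathbf{par}(p)=i$. The nodes of such a cycle are also called self-winning.

A \emph{labelling} is a map $\sigma:\calV\to\{-1,0,+1\}$. The dynamic programming operator $T$ acts on labellings by
\[
(T\sigma)(v)=a(v)\max_{w:(v,w)\in\calE}a(v)\sigma(w).
\]
Thus $(T\sigma)(v)$ equals $a(v)$ if some successor of $v$ has label $a(v)$, equals $-a(v)$ if all successors have label $-a(v)$, and equals $0$ otherwise. Say that $\sigma'$ \emph{extends} $\sigma$ if they agree wherever $\sigma\neq0$. The next fact is then immediate.

\begin{fact}\label{fact:extend}
If $\sigma'$ extends $\sigma$, then $T\sigma'$ extends $T\sigma$.
\end{fact}

Call $\sigma$ \emph{consistent} if $T\sigma=\sigma$ and $\sigma(v)=a(v)$ at every self-winning node.

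\begin{fact}\label{fact:value}
The value $b$ is consistent.
\end{fact}

Indeed, the owner of $v$ wins from $v$ exactly when she wins from one of its successors, and she wins from a self-winning node by circling its cycle forever.

\subsection{The \SWCP{} Algorithm and Complexity}

\begin{definition}[{\cite[Section 3.5]{CT}}]
\SWCP{} starts with $e(v)=a(v)$ at the self-winning nodes and $e(v)=0$ elsewhere. It then makes $n$ sweeps through the nodes, setting $e(v)\gets(Te)(v)$ whenever it meets a node with $e(v)=0$.
\end{definition}

\begin{proposition}\label{prop:algo}
On any game, \SWCP{} can be run in time $O(|\calV|^2+|\calV||\calE|)$. Its output $e$ is consistent, and every consistent labelling extends $e$.
\end{proposition}

\begin{proof}
For each $u$ with $\mathbf{par}(p(u))=a(u)$, consider the subgraph of nodes with owner $a(u)$ and priority at most $p(u)$. Two graph searches find the nodes lying on a cycle through $u$ in this subgraph. As $u$ varies, these are exactly the self-winning nodes. There are at most $2n$ searches and $n$ sweeps, each costing $O(|\calV|+|\calE|)$.

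A nonzero label $e(v)$ equals $(Te)(v)$ once it has been assigned; for the initial labels, look at the next node on the cycle. By Fact~\ref{fact:extend} this equality persists. If a zero label remains after $n$ sweeps, then some sweep changed nothing, so $Te=0$ at all remaining zeros. Hence the output is consistent. Finally, a consistent $\sigma$ extends the initial labelling. As long as it extends $e$, it also extends $Te$, because $\sigma=T\sigma$. So it still extends $e$ after each update.
\end{proof}

With Fact~\ref{fact:value}, this proves Theorem~\ref{th:main}(a). It also shows that $e$ does not depend on the order of the sweeps, since any two outputs extend each other.

\subsection{Additional Results}

In \cite{CT}, the success of \SWCP{} is measured at a given starting node, as in Theorem~\ref{th:main}(b). One cannot ask it to decide all nodes at once. The following result is proved in the appendix and is not needed for Theorem~\ref{th:main}.

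\begin{proposition}\label{prop:deadlock}
Under the hypotheses of Theorem~\ref{th:main}, $\liminf_{n\to\infty}\PP(\exists v: e(v)=0)>0$.
\end{proposition}

\section{Analysis}\label{sec:analysis}

Subsection~\ref{sub:prelim} makes the edges independent. Subsections~\ref{sub:cycles} and~\ref{sub:count} contain one union bound each, and subsection~\ref{sub:together} combines them. Throughout, $d\ge11$.

\subsection{Preliminary Results}\label{sub:prelim}

Let each node draw its $d$ successors independently and uniformly from $\calV$, with replacement. The probability of seeing no loop and no repeated edge is $\prod_{j=1}^d(1-j/n)^n$, which has a positive limit. Conditioning on this event gives the model of Assumption~\ref{ass:model}; if loops are allowed, condition only on the absence of repeated edges. So whatever holds w.h.p.\ with replacement holds w.h.p.\ under Assumption~\ref{ass:model}.

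We therefore prove the next two propositions with replacement. Both use the numerical bound $0.84^{10}<0.175$.

\subsection{Self-Winning Cycles Give Each Player Many Nodes}\label{sub:cycles}

\begin{proposition}\label{prop:many}
W.h.p.\ $e$ takes each of the values $+1$ and $-1$ at least $0.16n$ times.
\end{proposition}

\begin{proof}
Fix a player $i$ and let $k=\lceil0.08n\rceil$. Each node independently satisfies $a(v)=\mathbf{par}(p(v))=i$ with probability $1/4$, so w.h.p.\ at least $3k$ nodes do. Condition on such owners and priorities, and fix a set $\calH$ of $3k$ of these nodes. The probability that some set $\calA\subset\calH$ of size $k$ sends no edge to $\calH\setminus\calA$ is at most
\[
\binom{3k}{k}\Big(1-\frac{2k}{n}\Big)^{dk}\le\Big(\frac{27}{4}\cdot0.84^{11}\Big)^k\le0.993^k\to0,
\]
where we used $\binom{3k}{k}(\frac13)^k(\frac23)^{2k}\le1$. Suppose then that there is no such $\calA$.

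Let $\calR=\{v\in\calH:e(v)\ne i\}$. Every cycle inside $\calH$ is self-winning for $i$, so $\calR$ contains no cycle, and it can be ordered so that its internal edges all point forward. Moreover $\calR$ sends no edge to $\calH\setminus\calR$, because $e=Te$ and $i$ owns the nodes of $\calR$. If $|\calR|\ge k$, the last $k$ nodes of $\calR$ would thus form a set $\calA$ as above. Hence $|\calR|<k$, and more than $2k\ge0.16n$ nodes have label $i$.
\end{proof}

\subsection{Counting the Fixed Points of Dynamic Programming}\label{sub:count}

\begin{proposition}\label{prop:few}
There is an absolute constant $C$ such that, w.h.p., every labelling $\sigma=T\sigma$ which takes each of the values $+1$ and $-1$ at least $0.16n$ times has at most $C\ln n$ zeros.
\end{proposition}

\begin{proof}
Fix integers $n_+,n_-\ge0.16n$ and $n_0\ge0$ with sum $n$, and let $N$ be the number of fixed points of $T$ with these label counts. Put $x=n_+/n$, $y=n_-/n$ and $z=n_0/n$.

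For a deterministic labelling $\sigma$ with these counts, $(T\sigma)(v)$ is the maximum or the minimum, according to the fair sign $a(v)$, of the labels of $d$ independent uniform nodes. So the variables $(T\sigma)(v)$, $v\in\calV$, are i.i.d., and their law $(q_+,q_0,q_-)$ depends only on the counts. Therefore
\begin{equation}\label{eq:count}
\EE N=\frac{n!}{n_+!\,n_0!\,n_-!}\,q_+^{n_+}q_0^{n_0}q_-^{n_-}\le\PP(Z=n_0),\qquad Z\sim\text{Binomial}(n,q_0),
\end{equation}
since the middle expression is a multinomial probability, and the right side is one of its marginals.

The maximum is $0$ when all $d$ labels are at most $0$ and not all are $-1$. The minimum is treated symmetrically, so
\begin{equation}\label{eq:q0}
q_0=\frac{(y+z)^d-y^d}{2}+\frac{(x+z)^d-x^d}{2}=\int_x^{1-y}\frac d2\Big((1-t)^{d-1}+t^{d-1}\Big)\,\mathrm{d}t.
\end{equation}
The interval of integration has length $z$ and lies in $[0.16,0.84]$. By convexity the integrand is at most $\frac d2(0.84^{d-1}+0.16^{d-1})$ there. This bound decreases in $d$ for $d\ge11$, and at $d=11$ it is less than $\rho=0.97$. Thus $nq_0\le\rho n_0$: on average, $T\sigma$ has fewer zeros than $\sigma$ by a constant factor. By \eqref{eq:count} and Markov's inequality,
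\[
\EE N\le\rho^{n_0}\,\EE\big(\rho^{-Z}\big)\le\rho^{n_0}\exp\big(nq_0(\rho^{-1}-1)\big)\le\theta^{n_0},\qquad\theta=\rho\exp(1-\rho)<1.
\]
Take $C=3/\ln(1/\theta)$. Then $\EE N\le n^{-3}$ whenever $n_0>C\ln n$. There are at most $n^2$ choices of $(n_+,n_-)$, so the claim fails with probability at most $1/n$.
\end{proof}

\subsection{Putting It Together}\label{sub:together}

\textbf{Proof of Theorem~\ref{th:main}(b).} Let $\calU$ be the set of undecided nodes. Since $e=Te$, Propositions~\ref{prop:many} and~\ref{prop:few} give $|\calU|\le C\ln n$ w.h.p. By symmetry all nodes are equally likely to lie in $\calU$, so
\[
\PP\big(e(v)\ne b(v)\big)=\frac{\EE|\calU|}{n}\le\frac{C\ln n}{n}+\PP(|\calU|>C\ln n)\to0.
\]

\noindent\textbf{Proof of Theorem~\ref{th:main}(c).} Run \SWCP{}, and give up if $|\calU|>C\ln n$. For $v\in\calU$, the equation $(Te)(v)=0$ says that $v$ has a successor in $\calU$ and that its successors outside $\calU$ have label $-a(v)$. A player can thus always stay in $\calU$, and one who leaves it moves to a node won by her opponent. Hence $b$ coincides on $\calU$ with the value of the game restricted to $\calU$. By memoryless determinacy, we can solve that game by evaluating all pairs of memoryless strategies. There are at most $d^{|\calU|}\le n^{C\ln d}$ pairs, so this takes polynomial time. \qed

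\medskip
Exhaustive search keeps the proof elementary, but its exponent is large. One may instead use the algorithm of Jurdzi\'nski, Paterson and Zwick \cite{JPZ}, which solves any parity game on $m$ nodes in time $m^{O(\sqrt m)}$. The last step then costs $n^{o(1)}$, and the total time in (c) is $O(n^2)$.

\section{Conclusion}

We have derived the theorem of Combes and Touati from two union bounds, one over sets of nodes and one over solutions of the dynamic programming equation. The same argument bounds the number of undecided nodes by $O(\ln n)$. Our constants were chosen to cover Assumption~\ref{ass:degree}. We make no claim for $3\le d\le10$, where the simulations of \cite{CT} suggest that \SWCP{} can also perform well.

\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:deadlock}}

We work directly under Assumption~\ref{ass:model}, where the successor sets of the nodes are independent. For distinct nodes $u,w$, let $\calV'=\calV\setminus\{u,w\}$. Call $(u,w)$ a \emph{deadlock} if:
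\begin{enumerate}
\item[(i)] $a(u)=+1$, $a(w)=-1$, and no edge goes from $\calV'$ to $\{u,w\}$;
\item[(ii)] the successors of $u$ are $w$ and $d-1$ nodes of $\calV'$ with $e=-1$, and the successors of $w$ are $u$ and $d-1$ nodes of $\calV'$ with $e=+1$.
\end{enumerate}
Neither node of a deadlock is self-winning, and neither can receive a nonzero label before the other. So both stay undecided.

The probability of (i) tends to $\frac14\exp(-2d)$. Given (i), the game on $\calV'$ follows Assumption~\ref{ass:model} with $n-2$ nodes and is independent of the successors of $u$ and $w$. The restriction of $e$ to $\calV'$ is the output of \SWCP{} on that game. By Proposition~\ref{prop:many}, the conditional probability of (ii) is therefore at least $(1-o(1))(0.16^{d-1}d/n)^2$. Summing over pairs, the number $X$ of deadlocks satisfies $\liminf\EE X>0$.

Now $X\le Y$, where $Y$ counts the unordered pairs of nodes joined in both directions. Any $j$ prescribed edges are all present with probability at most $(d/(n-1))^j$, and two distinct pairs involve four distinct edges. Hence $\EE(Y^2)\le\lambda+\lambda^2$, where $\lambda=\binom n2(d/(n-1))^2\le d^2$. By the Cauchy--Schwarz inequality,
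\[
\PP(X>0)\ge\frac{(\EE X)^2}{\EE(X^2)}\ge\frac{(\EE X)^2}{d^2+d^4},
\]
which is bounded away from $0$ for large $n$. \qed

\end{document}
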